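\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\dfz}{\triangleq}

\begin{document}
\title{Hiding an Erd\H{o}s--R\'enyi Network from Tomography Costs 6 dB in Fixed-Latency Gaussian Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion algorithms are known to reveal the network graph to an observer of some of their outputs. This work asks whether the agents could avoid that by learning in a different way. We consider $N$ agents on an Erd\H{o}s--R\'enyi graph of mean degree $d$ that track a drifting parameter in white Gaussian noise, with a fixed latency of $r$ communication rounds, where $d/\ln N\to\infty$ and $d^r=o(N)$. Any strategy is allowed, including nonlinear ones with secret shared randomness. An observer records at least $N$ successive estimates from a random fraction $\xi>0$ of the agents, chosen without the network's knowledge. Let $\lambda$ be the ratio of the worst-case mean-square error to its optimal value. We prove a sharp transition at $\lambda=4$, for every $r$ and $\xi$. At $\lambda=4$, the outputs can be given exactly the same law for almost all graphs. For $\lambda<4$, under a Gaussian drift that is not too predictable, {\em every} strategy discloses a positive fraction of the entropy of the graph. If also $d=N^{o(1)}$, one estimator, based on exhaustive search, recovers the links among the observed agents with relative error $O(\lambda-1)$ against every strategy. Finally, for an arbitrary graph, we determine the least error at which the placement of the agents can be hidden perfectly. With bounded degrees and fixed latency, it improves asymptotically on non-cooperation only over expanders.
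\end{abstract}

\begin{IEEEkeywords}
Network tomography, adaptive networks, partial observations, topology privacy, Erd\H{o}s--R\'enyi model, expander graphs.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{gents} in a network cooperate because shared data improve their estimates~\cite{Sayed}. Sharing also leaves a trace, since agents that use the same data make correlated errors. Network tomography reads this trace in order to recover the graph.

Matta and Sayed~\cite{MS} showed that the trace survives partial observation. When an Erd\H{o}s--R\'enyi network runs a diffusion algorithm with suitable symmetric weights, the outputs of any fixed fraction of the agents separate the linked pairs among them from the unlinked ones. They also pointed to the connection between learning performance and tomography as a subject for further study. The survey~\cite{Survey} puts the underlying question in general form. It asks how much the behavior of the agents says about their topology, and what this means for privacy.

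The analysis of a given algorithm cannot settle this question, because the trace might be an accident of that algorithm. A network that wants to stay hidden can change its update rule, add correlated noise, or plant false correlations. We therefore ask whether {\em learning well is itself enough to expose the graph}.

\subsection{Related Work}
The results of~\cite{MS} have been extended to a bounded number of probes~\cite{SMS}, to dense graphs and finite samples~\cite{MSS}, to preferential attachment graphs~\cite{CMS}, and to spatially correlated inputs~\cite{Santos}. In all these works the network obeys a first-order linear recursion, and the estimators rely on it.

Defenses have been designed for consensus dynamics, using differentially private noise~\cite{Katewa}, optimized noise injection~\cite{Li25}, and feedback~\cite{Li26}. These works modify a given linear system. They do not bound what an arbitrary protocol can hide at a given accuracy. Topology-hiding computation~\cite{MOR} conceals the graph from participants in the computation of a global function. There, information has time to cross the whole network. In our problem an estimate is due before that can happen.

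Several ideas below are borrowed. Chebyshev polynomials are a standard way to accelerate gossip~\cite{Scaman}. The difference between worst-case and mean-square design of gossip polynomials is studied in~\cite{Berthier}, and semidefinite weight design in~\cite{XB}. Hiding a matrix by completing its covariance to a fixed one is a device from lattice cryptography~\cite{Peikert}. Our converse uses the identity behind the van Trees inequality~\cite{GL}, self-avoiding path matrices~\cite{Massoulie}, the relation between path counts and Chebyshev polynomials~\cite{Sodin}, color coding~\cite{AYZ}, and the mutual information method of~\cite{RZ}.

\subsection{Main Result}
We consider Gaussian tracking with a fixed latency $r$ over an Erd\H{o}s--R\'enyi graph with $d/\ln N\to\infty$ and $d^r=o(N)$. The best worst-case mean-square error is then asymptotic to $d^{-r}$. A strategy has {\em loss} $\lambda$ if its error is $\lambda$ times as large. We prove the following.
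\begin{itemize}
\item With loss $4$, that is, about $6$ dB, the network can prevent tomography, however many outputs are recorded (Theorem~\ref{th:hide}).
\item With any smaller loss, every strategy discloses a positive fraction of the entropy of the graph (Theorem~\ref{th:leak}).
\item With loss $1$, and for $d=N^{o(1)}$, every strategy admits consistent tomography of the observed subnet. No larger loss guarantees this (Theorem~\ref{th:cons}).
\end{itemize}
In the last two statements the observer has at least $N$ samples from a random, undisclosed fraction of the agents, and the drift satisfies~(\ref{eq:drift}) below. The observer need not know the strategy. Theorem~\ref{th:any} gives the exact cost of perfectly hiding the placement of the agents on any fixed graph.

To our knowledge, these are the first tomography guarantees that follow from the accuracy of a network alone. They do not contain the results of~\cite{MS} as a special case, since the recursion studied there is not near-optimal for our tracking criterion.

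{\em Notation.} Boldface marks random quantities in the main text and is dropped in the appendices. We write $\one$ for the all-ones vector, $J=\one\one^T$, and $\ip{X}{Y}=\tr(X^TY)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\fro{\cdot}$, and $\preceq$ is the semidefinite order. The principal submatrix of $X$ on $\Omega$ is $X_\Omega$, and $X_{\Omega\bullet}$ collects the rows in $\Omega$. Entropy and mutual information, in nats, are $\mathsf H$ and $\mathsf I$. A property holds for {\em typical} graphs if it holds on a set of graphs whose probability tends to one, with all $o(\cdot)$ terms uniform on that set.

\section{The Problem}
\subsection{The Adaptive Network}
At times $t=1,\dots,n$, agent $i$ collects
\beq
\bm x_i(t)=\theta(t)+\bm z_i(t),
\eeq
where the $\bm z_i(t)$ are independent standard Gaussian variables and the drift $\theta\in\mathbb R^n$ is unknown. The agents communicate over an undirected graph, identified with its adjacency matrix $G=[g_{ij}]$, where $g_{ii}=0$. A message crosses one link per unit time. Agent $i$ must publish an estimate $\bm y_i(t)$ of $\theta(t)$ by time $t+r$, for a fixed integer $r\geq1$.

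A {\em strategy} is any family of measurable rules
\beq
\boxed{\bm y_i(t)=\varphi_{i,t}\Big(G,\ \bm u,\ \{\bm x_j(s):\ s+\dist(i,j)\leq t+r\}\Big)}
\label{eq:strategy}
\eeq
Here $\bm u$ is randomness shared by the agents, independent of everything else and unknown to outsiders. The only constraint in~(\ref{eq:strategy}) is the speed at which data travel. Since $G$ and $\bm u$ do not depend on the data, a connected network can distribute them in a set-up phase. Performance is measured by
\beq
\MSE(G)\dfz\sup_{\theta\in\mathbb R^n}\frac1{nN}\sum_{t=1}^n\sum_{i=1}^N\E_G\big[(\bm y_i(t)-\theta(t))^2\big],
\eeq
where $\E_G$ denotes expectation with the graph held fixed.

Until Sec.~\ref{sec:any}, each link of $\bm G$ is present independently with probability $p$, and $d\dfz Np$ satisfies
\beq
\boxed{d/\ln N\to\infty,\qquad d^r/N\to0}
\label{eq:regime}
\eeq
A strategy (formally, one for each $N$) has {\em loss at most $\lambda$} if $d^r\,\MSE(G)\leq\lambda+o(1)$ for typical graphs.

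By Chernoff bounds applied layer by layer, a typical graph has all degrees equal to $(1+o(1))d$ and all balls of radius $r$ of size $(1+o(1))d^r$. Averaging the data over these balls therefore gives loss $1$. No smaller loss is possible; see~(\ref{eq:stability}).

\subsection{Network Tomography}
Following~\cite{MS}, we call the observer the Tomography Center (TC). It monitors a uniformly random set $\bm\Omega$ of $K$ agents, independent of everything else, with
\beq
K/N\to\xi\in(0,1].
\label{eq:xi}
\eeq
If $\bm Y$ is the $N\times n$ matrix of published estimates, the observation is $\bm O\dfz(\bm\Omega,\bm Y_{\Omega\bullet})$. The TC knows $N$, $p$ and $r$. It does not see the data, the messages, or the drift.

To evaluate what the TC learns, we need a law for the drift. We take $\bm\theta$ independent of the graph and of the noise, with
\beq
\bm\theta\sim\mathcal N(0,\Sigma),\qquad \gamma\dfz\max_t\,[\Sigma^{-1}]_{tt}=o(d^r).
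\label{eq:drift}
\eeq
This says that $\bm\theta(t)$ cannot be interpolated from its other values to the accuracy $d^{-r}$ that the network seeks. Independent standard Gaussian values qualify. So does a Gaussian random walk whose step variance is much larger than $d^{-r}$.

\section{Preventing Tomography}
Consider the centered adjacency matrix
\beq
\bm A\dfz\frac{\bm G-p(J-I)}{\sqrt d}.
\eeq
It is known~\cite[Thm.~3.2 and Eq.~(2.4)]{BBK} that, when $d/\ln N\to\infty$, typical graphs satisfy
\beq
\|A\|\leq2+o(1).
\label{eq:norm}
\eeq
This bound lets the agents average with a matrix whose error covariance lies below a small matrix that does not depend on the graph. They can then fill the difference with artificial noise.

\begin{theorem}[Secrecy at loss $4$]
\label{th:hide}
Assume~(\ref{eq:regime}) and let $n$ be arbitrary. There is a strategy with loss at most $4$ such that, for each drift $\theta$, the law of the entire output $\bm Y$ is the same for all graphs in a set of probability $1-o(1)$. For any drift independent of the graph, it achieves
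\beq
\boxed{\mathsf I(\bm G;\bm Y)\to0}
\eeq
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hide}.
\end{IEEEproof}

In terms of accuracy, the price is the same as that of discarding three quarters of the data within reach. We show next that no strategy pays less.

\section{Leakage Caused by Accurate Learning}
\subsection{The Linear Part of a Strategy}
Let $\bm e_t$ have entries $\bm y_i(t)-\bm\theta(t)$, let $\bm z_t$ have entries $\bm z_i(t)$, and define
\beq
W\dfz\frac1n\sum_{t=1}^n\E_G[\bm e_t\bm z_t^T],\qquad R\dfz\frac1n\sum_{t=1}^n\E_G[\bm e_t\bm e_t^T].
\eeq
Note that $\tr R\leq N\,\MSE(G)$. Call a matrix {\em local} if its $(i,j)$ entry vanishes whenever $\dist(i,j)>r$.

\begin{lemma}[Every strategy contains a combination matrix]
\label{lem:W}
For any graph, any strategy with finite $\MSE(G)$, and any drift $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, the matrix $W$ is local and
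\beq
WW^T\preceq R,\qquad\|W\one-\one\|^2\leq\gamma\tr R.
\eeq
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\subsection{Statistical Properties of Path Matrices}
Let $\bm\Gamma_0=I$ and, for $k\geq1$,
\beq
[\bm\Gamma_k]_{ij}\dfz\sum\bm a_{v_0v_1}\bm a_{v_1v_2}\cdots\bm a_{v_{k-1}v_k},
\eeq
where the sum runs over sequences of {\em distinct} agents with $v_0=i$ and $v_k=j$. For $k\geq1$ the diagonal of $\bm\Gamma_k$ is zero. Let $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. These monic polynomials are orthonormal for the semicircle law $\sigma$ on $[-2,2]$.

\begin{lemma}[Path matrices]
\label{lem:paths}
Assume~(\ref{eq:regime}) and fix $k\geq1$.
\begin{itemize}
\item[(a)] $\E\fro{\bm\Gamma_k}^2\leq N$ and $\|\bm\Gamma_k\|\leq(k+1)^{k+1}\|\bm A\|^k$.
\item[(b)] For typical graphs, $\fro{U_k(A)-\Gamma_k}^2=o(N)$.
\item[(c)] If $k\geq r$, then for typical graphs
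\[
\sum_{(i,j):\,\dist(i,j)\leq r}\Big([\Gamma_k]_{ij}-d^{-r/2}\,\mathbb I\{k=r\}\Big)^2=o(N).
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Correlation with paths requires information]
\label{lem:info}
Let $p<1/2$ and $\ell=\ln\frac{1-p}p$. If the $N\times N$ matrix $\bm F$ is a function of $\bm O$ and $\|\bm F\|\leq L$, then for every $k\geq1$
\beq
\big|\E\ip{\bm F}{\bm\Gamma_k}\big|\leq(k+1)^{k+1}L\sqrt{\frac{N\,\mathsf I(\bm G;\bm O)}{d\,\ell}}.
\eeq
\end{lemma}
\begin{IEEEproof}[Proofs]
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\subsection{A Statistic That Works Against Every Strategy}
For a positive integer $b$, define
\beq
f_L(x)\dfz\frac{x}{1+x/L},\qquad f\dfz\frac1b\sum_{j=1}^bf_{b^{2j-1}}.
\eeq
The TC applies $f$ to the eigenvalues of its empirical correlation matrix:
\beq
\boxed{\bm F\dfz f\Big(\frac{d^r}n\,\bm Y_{\Omega\bullet}\bm Y_{\Omega\bullet}^T\Big)}
\label{eq:F}
\eeq
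We pad $\bm F$ with zeros to size $N\times N$. The saturation in $f$ limits the effect of low-rank signals, such as the drift or a decoy planted by the network.

\begin{theorem}[Leakage below loss $4$]
\label{th:leak}
Assume~(\ref{eq:regime}),~(\ref{eq:xi}),~(\ref{eq:drift}) and $n\geq N$. For each $\lambda<4$ there are integers $b,m$ and a constant $c>0$, depending only on $(\lambda,\xi,r)$, such that every strategy with loss at most $\lambda$ satisfies, for all large $N$,
\beq
\max_{1\leq k\leq m}\big|\E\ip{\bm F}{\bm\Gamma_k}\big|\geq cN
\label{eq:corr}
\eeq
and
\beq
\boxed{\mathsf I(\bm G;\bm O)\geq c\,\mathsf H(\bm G)}
\label{eq:leak}
\eeq
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:leak}.
\end{IEEEproof}

The least possible leakage thus vanishes at $\lambda=4$, while for each fixed $\lambda<4$ it is of order $Nd\ln(1/p)$. The threshold depends on neither the latency nor the observed fraction. Its value comes from a classical fact. Among monic polynomials of degree $r$, the least mean square under $\sigma$ is $1$, and the least maximum of the square on $[-2,2]$ is $4$. An unconstrained network pays the first quantity, and a hidden network pays the second.

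For sparse graphs, the leaked information can be put in explicit form.

\begin{corollary}[Finding nearby agents]
\label{cor:list}
In the setting of Theorem~\ref{th:leak}, let $d=N^{o(1)}$. There are $c_1,c_2,C>0$, depending only on $(\lambda,\xi,r)$, with the following property. For all large $N$ there is $k\in\{1,\dots,m\}$ such that the list of pairs $\{(i,j):|[\bm F]_{ij}|\geq c_1d^{-k/2}\}$ has at most $CNd^k$ elements, of which at least $c_2Nd^k$, in expectation, are at distance exactly $k$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cons}.
\end{IEEEproof}

For comparison, a pair chosen blindly is at distance $k$ with probability $N^{-1+o(1)}$.

\section{Consistent Tomography}
We now turn to the goal of~\cite{MS}, which is to recover the links among the observed agents. For an estimate $\hat{\bm G}$, let
\beq
\bm{\mathcal E}\dfz\min\Big\{1,\ \frac{\#\{\textnormal{pairs in $\bm\Omega$ on which $\hat{\bm G}$ and $\bm G$ disagree}\}}{K^2p/2}\Big\}.
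\eeq
False links and missed links both count. They are measured against the number of true links, which is much smaller than the number of pairs.

\begin{theorem}[Optimal learning implies consistent tomography]
\label{th:cons}
Assume~(\ref{eq:regime}),~(\ref{eq:xi}),~(\ref{eq:drift}), $n\geq N$ and $d=N^{o(1)}$. There are an estimator, depending only on $(\bm O,N,p,r)$, and a constant $C=C(\xi,r)$ such that every strategy with loss at most $\lambda$ satisfies
\beq
\boxed{\limsup_{N\to\infty}\E[\bm{\mathcal E}]\leq C\,(\lambda-1)}
\label{eq:cons}
\eeq
Conversely, for each $\lambda>1$ there is a strategy with loss at most $\lambda$ against which every estimator has $\liminf\E[\bm{\mathcal E}]\geq1-\lambda^{-1/r}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cons}.
\end{IEEEproof}

The estimator does not test the correlation between linked agents. It first finds the observed pairs that have a common neighbor, which may be hidden. It then searches exhaustively for an undirected graph that explains these pairs. The links are identifiable because, in a random graph, a wrong assignment of names to the common neighbors cannot preserve the symmetry of adjacency.

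\section{Arbitrary Topologies}
\label{sec:any}
Now let $G$ be any graph on $N\geq2$ agents. Suppose that its shape is public, and that the agents only want to hide who occupies which position. Call a strategy {\em anonymous} if, for each $\theta$, the law of $\bm Y$ is the same for all relabelings of $G$.

\begin{theorem}[Exact cost of anonymity]
\label{th:any}
For every $G$, $r$ and $n$, the least value of $\MSE(G)$ over all anonymous strategies is
\beq
\boxed{\MSE^\star(G)=\min\big\{\alpha+\beta:\ W\textnormal{ local},\ W\one=\one,\ WW^T\preceq\alpha I+\beta J\big\}}
\label{eq:sdp}
\eeq
\end{theorem}

By a Schur complement,~(\ref{eq:sdp}) is a semidefinite program in $(W,\alpha,\beta)$. Let $\Phi$ be the edge expansion of $G$, that is, the minimum over $0<|\mathcal S|\leq N/2$ of the number of links leaving $\mathcal S$ divided by $|\mathcal S|$.

\begin{corollary}[Anonymous cooperation requires expansion]
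\label{cor:exp}
If $G$ has maximal degree $D\geq1$, then
\beq
1-(D+1)^r\,\Phi\ \leq\ \MSE^\star(G)\ \leq\ \Big(1-\frac{\Phi^2}{4D^2}\Big)^{2r}+\frac1N.
\eeq
\end{corollary}
\begin{IEEEproof}[Proofs]
See Appendix~\ref{app:any}.
\end{IEEEproof}

An agent that does not cooperate has error $1$. Hence, for bounded degrees and fixed latency, a gain from cooperation survives anonymity as $N\to\infty$ if and only if $\Phi$ stays bounded away from zero.

\section{Illustrative Examples}
\subsection{Ramanujan Graphs}
Let $r=1$, and let $G$ be $D$-regular with all nontrivial eigenvalues at most $2\sqrt{D-1}$ in modulus. Averaging over the neighbors gives error $1/D$. The error covariance is $G^2/D^2$, which displays the common neighbors of every pair. Independent noise added at each agent leaves these off-diagonal entries unchanged. In contrast, $W=G/D$ is feasible in~(\ref{eq:sdp}) with $\alpha=4(D-1)/D^2$ and $\beta=1/N$. Correlated noise therefore erases the pattern at an error below $4/D+1/N$.

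\subsection{Sensor Grids}
On a large square grid with periodic boundary, averaging over balls gives error $1/(2r^2+2r+1)$. Here $\Phi\to0$, so $\MSE^\star(G)\to1$ for every fixed $r$. To be anonymous, the grid must give up its entire cooperation gain.

\section{Concluding Remarks and Open Issues}
In the model studied here, exposure to tomography is a consequence of accuracy. An asymptotically optimal sparse network reveals the links among its observed agents, and a random network can hide only by accepting four times the optimal error.

Several questions remain. The constant $c$ in Theorem~\ref{th:leak} is not optimized, and the least leakage for $1<\lambda<4$ is unknown. We do not know whether the estimator of Theorem~\ref{th:cons} can be made efficient, or how far the requirement $n\geq N$ can be lowered. The threshold may change if the network knows which agents are monitored. Finally, Theorem~\ref{th:hide} relies on Gaussian noise and protects only the published estimates. With other noise laws, higher-order moments would have to be hidden as well.

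\appendices
\section{}
\label{app:hide}
\begin{IEEEproof}[Proof of Theorem~\ref{th:hide}]
Suppose that $W$ is local, $W\one=\one$, and $WW^T\preceq\alpha I+\beta J$. Let $u_1,\dots,u_n$ be shared independent standard Gaussian vectors, and publish
\beq
y_t=Wx_t+(\alpha I+\beta J-WW^T)^{1/2}u_t.
\label{eq:mask}
\eeq
This is a strategy of the form~(\ref{eq:strategy}). Its errors $y_t-\theta(t)\one$ are independent $\mathcal N(0,\alpha I+\beta J)$ vectors, so $\MSE(G)=\alpha+\beta$. It suffices to find one pair $(\alpha,\beta)$ with $\alpha+\beta=(4+o(1))d^{-r}$ that is feasible for all typical graphs.

Choose $\eta\to0$ so that typical graphs have all degrees in $[(1-\eta)d,(1+\eta)d]$ and $\|A\|\leq2+\eta$. Let $\Lambda$ be the diagonal matrix of degrees. Then
\[
\Lambda^{-1/2}G\Lambda^{-1/2}=p\Lambda^{-1/2}J\Lambda^{-1/2}+\Lambda^{-1/2}(\sqrt d\,A-pI)\Lambda^{-1/2}.
\]
The first term is positive semidefinite of rank one. The second has norm at most
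\[
\rho\dfz\frac{(2+\eta)\sqrt d+p}{(1-\eta)d}=\frac{2+o(1)}{\sqrt d}.
\]
By interlacing, all eigenvalues but the largest lie in $[-\rho,\rho]$. The largest is $1$, with eigenvector $\Lambda^{1/2}\one$.

Let $T_r$ be the Chebyshev polynomial of the first kind, and set
\[
W=T_r(\Lambda^{-1}G/\rho)/T_r(1/\rho).
\]
This matrix is local and $W\one=\one$. The spectral decomposition gives $W=\one\pi^T+V$, where $\pi$ is the degree vector normalized to sum one, and
\[
\|V\|\leq\sqrt{\frac{1+\eta}{1-\eta}}\,\frac1{T_r(1/\rho)}\dfz\kappa.
\]
Since $T_r$ has leading coefficient $2^{r-1}$, we have $\kappa=(2+o(1))d^{-r/2}$. Also $\|\pi\|^2\leq2/N$. With $\delta=\sqrt{d^r/N}\to0$,
\[
WW^T\preceq(1+\delta)\kappa^2I+(1+1/\delta)\frac2N\,J.
\]
The two coefficients are deterministic, and equal $(4+o(1))d^{-r}$ and $o(d^{-r})$, respectively.

On the remaining graphs, publish $y_t=x_t$. The output law then depends on $G$ only through the indicator of the typical set, whose entropy tends to zero.
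\end{IEEEproof}

\section{}
\label{app:lemmas}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:W}]
If $\dist(i,j)>r$, then $z_j(t)$ is independent of $e_i(t)$ by~(\ref{eq:strategy}). Thus $W$ is local. For any vector $v$, Bessel's inequality gives $\|\E_G[(v^Te_t)z_t]\|^2\leq\E_G(v^Te_t)^2$. Averaging over $t$ and using convexity gives $WW^T\preceq R$.

Fix $t$ and let $\zeta=\sum_jz_j(t)-[\Sigma^{-1}\theta]_t$. Its covariance with any $x_j(s)$ is $\mathbb I\{s=t\}-\mathbb I\{s=t\}=0$. By joint Gaussianity, $\zeta$ is independent of the data, and hence of $y_i(t)$. Since $\E[\theta(t)\zeta]=-1$, we get $\E_G[e_i(t)\zeta]=1$, that is,
\[
\sum_j\E_G[e_i(t)z_j(t)]-1=\E_G\big[e_i(t)[\Sigma^{-1}\theta]_t\big].
\]
The square of the right side is at most $\gamma\,\E_G[e_i(t)^2]$. Average over $t$ and sum over $i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:paths}]
The variables $a_{ij}$, $i<j$, are independent and centered, with $|a_{ij}|\leq1$, $\E a_{ij}^2=(1-p)/N$ and $\E a_{ij}^4\leq1/(Nd)$. For a set $P$ of edges of the complete graph, let $a_P$ be the product of the corresponding variables. Products over distinct sets are orthogonal, and $\E a_P^2\leq N^{-|P|}$.

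(a) At most $N^k$ paths of length $k$ start at $i$, and orthogonality gives the first bound. For the second, color the agents independently and uniformly with $0,\dots,k$, and let $\Pi_s$ be the coordinate projection on color $s$. Agents with different colors are distinct, so
\beq
\Gamma_k=(k+1)^{k+1}\,\E_{\rm col}[\Pi_0A\Pi_1A\cdots A\Pi_k].
\label{eq:color}
\eeq

(b) The entry $[A\Gamma_k]_{ij}$ is the sum of $a_{iv_0}a_{v_0v_1}\cdots a_{v_{k-1}v_k}$ over distinct $v_0,\dots,v_k$ with $v_k=j$ and $v_0\neq i$. The terms in which $i$ is not among the $v_s$ add up to $[\Gamma_{k+1}]_{ij}$.

The terms with $v_1=i$ add up to $[\Gamma_{k-1}]_{ij}+\sum_Pa_P\epsilon_P$. Here $P$ runs over paths of length $k-1$ from $i$ to $j$, and $\epsilon_P=\sum_va_{iv}^2-1$, with $v$ ranging over the agents not on $P$. The symmetric difference of two such paths contains a cycle, and hence an edge not incident to $i$. The summands $a_P\epsilon_P$ are therefore orthogonal. Moreover, $\epsilon_P$ is independent of $a_P$, and $\E\epsilon_P^2=O(1/d+p^2)$. The second moments of these errors, summed over $j$, are thus $O(1/d+p^2)$.

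A term with $v_s=i$ and $s\geq2$ consists of a cycle through $i$ followed by a path. It has $k+1$ distinct edges and only $k$ agents other than $i$. Each edge set arises from at most two sequences. The second moments of these contributions, summed over $j$, are $O(N^kN^{-k-1})$.

Altogether, $\E\fro{A\Gamma_k-\Gamma_{k+1}-\Gamma_{k-1}}^2=o(N)$. By Markov's inequality, the squared norm is $o(N)$ for typical graphs. Since $\Gamma_0=I$, $\Gamma_1=A$ and $\|A\|\leq3$, the claim follows by induction from the recursion for $U_k$.

(c) The terms with $j=i$ contribute at most $Nd^{-r}$. For $j\neq i$, bound $\mathbb I\{\dist(i,j)\leq r\}$ by the number of paths $Q$ in $G$ from $i$ to $j$ of length $s\leq r$. Fix such a $Q$ and condition on its presence in $G$.

Consider a path $P\neq Q$ of length $k$ from $i$ to $j$. It has $l\geq1$ edges outside $Q$. Each of its agents outside $Q$ is entered through one of these edges, and the last of these edges enters an agent of $Q$. So $P$ has at most $l-1$ agents outside $Q$, and there are $O(N^{l-1})$ such paths. Each set $P\setminus Q$ comes from at most $2^r$ paths. By orthogonality, $\sum_{P\neq Q}a_P$ has conditional second moment $O(1/N)$.

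The term $P=Q$ occurs only when $k=s=r$, and equals $(1-p)^rd^{-r/2}$. The conditional expectation of the square in (c) is therefore $O(1/N+p^2d^{-r})$ if $s=r$, and $O(1/N+d^{-r})$ if $s<r$. The expected number of paths of length $s$ in $G$ is at most $Nd^s$. Hence the sum in (c) has expectation $N\cdot O(d^r/N+p^2+1/d)=o(N)$. Apply Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:info}]
The Kearns--Saul inequality, proved in~\cite{BK}, states that a Bernoulli$(p)$ variable $g$ satisfies $\E e^{s(g-p)}\leq\exp\{s^2(1-2p)/(4\ell)\}$ for all real $s$. Hence $\E e^{sa_{ij}}\leq\exp\{s^2/(4d\ell)\}$.

Fix a coloring in~(\ref{eq:color}). Write the product as $B_1B_2$, where $B_1=\Pi_0A\cdots A\Pi_{k-1}$ (just $\Pi_0$ if $k=1$) and $B_2=\Pi_{k-1}A\Pi_k$. The entries of $B_2$ are independent of each other and of $B_1$. As in Lemma~\ref{lem:paths}(a), $\E\fro{B_1}^2\leq N$. Set
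\[
\psi=s\ip{B_1^TF}{B_2}-\frac{s^2}{4d\ell}\fro{B_1^TF}^2.
\]
If $B_2$ is replaced by a copy independent of $(O,B_1)$, then $\E e^\psi\leq1$. The Donsker--Varadhan inequality therefore gives
\[
\E\psi\leq\mathsf I(B_2;O,B_1)=\mathsf I(B_2;O\mid B_1)\leq\mathsf I(G;O).
\]
Thus $s\,\E\ip{F}{B_1B_2}\leq\mathsf I(G;O)+s^2L^2N/(4d\ell)$ for all real $s$. Optimize over $s$ and average over the colorings.
\end{IEEEproof}

\section{}
\label{app:leak}
We first record two consequences of the lemmas. Let
\beq
E=\sqrt{d^r/n}\;[e_1,\dots,e_n],\qquad Z=n^{-1/2}[z_1,\dots,z_n],\qquad M=EE^T.
\eeq
For a strategy with loss at most $\lambda$ and a typical graph, $\E_G\tr M\leq(\lambda+o(1))N$. Also $\E_G[EZ^T]=d^{r/2}W$. By Lemma~\ref{lem:W} and~(\ref{eq:drift}), this matrix is local, its Frobenius norm is $O(\sqrt N)$, and $\ip WJ=N+o(N)$. Lemma~\ref{lem:paths}(b),(c) and the Cauchy--Schwarz inequality then give, for each fixed $k\geq r$,
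\beq
\E_G\ip{E}{U_k(A)Z}=\E_G\ip{E}{\Gamma_kZ}+o(N)=N\,\mathbb I\{k=r\}+o(N).
\label{eq:key}
\eeq
Next, $\tr\Gamma_k=0$ for $k\geq1$. Expanding any fixed polynomial $h$ in the basis $U_k$ and using Lemma~\ref{lem:paths}(b), we get
\beq
\tr h(A)=N\int h\,d\sigma+o(N).
\label{eq:trace}
\eeq
We also use the standard bound $\P[\|Z\|>3]\leq e^{-n/2}$, valid for $n\geq N$~\cite{DS}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:leak}]
{\em Step 1: a test polynomial.} For a probability measure $\nu$ on $[-2,2]$, let $\tau(\nu)$ be the minimum of $\int\psi^2d\nu$ over monic polynomials $\psi$ of degree $r$. A minimizer is characterized by orthogonality to all polynomials of lower degree.

Let $\nu_0$ be the law of $x=2\cos\vartheta$, with $\vartheta$ uniform on $\{j\pi/r:0\leq j<2r\}$. The function $2\cos(r\vartheta)$ is a monic polynomial of degree $r$ in $x$, with values $2(-1)^j$. It is orthogonal to $\cos(k\vartheta)$ for $0\leq k<r$. Hence $\tau(\nu_0)=4$.

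The quantity $\tau(\nu)$ is the ratio of the Hankel moment determinants of orders $r+1$ and $r$. It is continuous at $\nu_0$, because $\nu_0$ has $r+1$ atoms. Using continuous bumps near these atoms and the Weierstrass theorem, $\nu_0$ is a weak limit of probability measures $q^2d\sigma$ with $q$ a polynomial. Fix such a $q$ with
\[
\tau\dfz\tau(q^2d\sigma)>\lambda.
\]
Let $\psi$ be the corresponding minimizer and let $h=q\psi$. Orthogonality of $\psi$ yields
\beq
\int h^2d\sigma=\tau,\qquad qh=\tau U_r+(\textnormal{a combination of $U_k$ with $k>r$}).
\label{eq:qh}
\eeq
Since $\int q^2d\sigma=1$, we can write $q^2=1+\sum_{k=1}^mc_kU_k$. Define $\Delta=\sum_{k=1}^mc_k\Gamma_k$. This matrix has zero diagonal. For typical graphs, $\fro{q(A)^2-I-\Delta}^2=o(N)$ and $\|\Delta\|\leq C$. In this proof, $C$ denotes constants that depend only on $\lambda$ and $r$, and not on $b$. In Steps 2--4 we fix a typical graph.

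{\em Step 2: the full network.} With $S=I+E^TE/L$ we have $f_L(M)=ES^{-1}E^T$. For any $N\times n$ matrix $V$, expanding $\fro{q(A)ES^{-1/2}-VS^{1/2}}^2\geq0$ gives
\beq
\ip{f_L(M)}{q(A)^2}\geq2\ip{q(A)E}{V}-\fro V^2-\frac{\|V\|^2\tr M}L.
\label{eq:var}
\eeq
Take $V=h(A)Z\,\mathbb I\{\|Z\|\leq3\}$. Since $\E\fro Z^4\leq3N^2$, two applications of Cauchy--Schwarz show that dropping the indicator changes the mean of the first term by $O(Ne^{-n/8})$. By~(\ref{eq:key}) and~(\ref{eq:qh}), that mean is $2\tau N+o(N)$. By~(\ref{eq:trace}), $\E_G\fro V^2\leq\tr h(A)^2=\tau N+o(N)$. The last term has mean at most $CN/L$.

Now subtract $\tr f_L(M)\leq\tr M$, and replace $q(A)^2-I$ by $\Delta$, using $\fro{f_L(M)}\leq L\sqrt N$. All values of $L$ in $f$ are at least $b$, so
\beq
\E_G\ip{f(M)}{\Delta}\geq\big(\tau-\lambda-C/b-o(1)\big)N.
\label{eq:full}
\eeq

{\em Step 3: the error caused by partial observations.} We claim that, for any fixed $M\succeq0$,
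\beq
f(M_\Omega)\succeq[f(M)]_\Omega,\qquad\E_\Omega\tr\big(f(M_\Omega)-[f(M)]_\Omega\big)\leq\frac3b\tr M.
\label{eq:partial}
\eeq
The first relation follows from $f_L(M)=LI-L^2(LI+M)^{-1}$ and the Schur complement inequality $[(LI+M)^{-1}]_\Omega\succeq(LI+M_\Omega)^{-1}$.

For the second, let $\mu_i$ be the eigenvalues of $M$, and let $M'$ be the part of $M$ with eigenvalues at most $bL$. The rank of $M-M'$ is at most $\tr M/(bL)$. By interlacing and $f_L(x)\leq\min(x,L)$,
\[
\tr f_L(M_\Omega)\leq\tr M'_\Omega+\frac{\tr M}b.
\]
Moreover, since $0\leq x-f_L(x)\leq\min(x,x^2/L)$,
\[
\E_\Omega\tr[M'-f_L(M)]_\Omega=\frac KN\tr\big(M'-f_L(M)\big)\leq\frac{\tr M}b+\sum_{i:\,L/b<\mu_i\leq bL}\mu_i.
\]
The intervals $(L/b,bL]$ are disjoint for the $b$ values $L=b^{2j-1}$. Averaging over these values proves~(\ref{eq:partial}).

Since $\Delta$ has zero diagonal and $\Omega$ is independent of $(G,M)$,
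\[
\E_\Omega\ip{[f(M)]_\Omega}{\Delta_\Omega}=\frac{K(K-1)}{N(N-1)}\ip{f(M)}{\Delta}.
\]
Combining this with~(\ref{eq:full}),~(\ref{eq:partial}) and $\|\Delta\|\leq C$ gives
\[
\E_G\ip{f(M_\Omega)}{\Delta_\Omega}\geq\big(\xi^2(\tau-\lambda)-C/b-o(1)\big)N.
\]
Fix $b$ so that $C/b\leq\xi^2(\tau-\lambda)/2$.

{\em Step 4: the unknown drift.} The matrix inside $f$ in~(\ref{eq:F}) equals $M_\Omega+\one w^T+w\one^T$ for some vector $w$. By the resolvent identity, this perturbation changes each $f_L(M_\Omega)$ by a matrix of rank at most two and norm at most $L$. Hence $\ip F\Delta=\ip{f(M_\Omega)}{\Delta_\Omega}+O(1)$.

{\em Step 5: conclusion.} We have $\|F\|\leq b^{2b}$ and $\E\fro\Delta^2=O(N)$. By Cauchy--Schwarz, the atypical graphs contribute $o(N)$ to $\E\ip F\Delta$. Therefore
\[
\sum_{k=1}^mc_k\,\E\ip F{\Gamma_k}\geq\big(\xi^2(\tau-\lambda)/2-o(1)\big)N,
\]
which proves~(\ref{eq:corr}). Lemma~\ref{lem:info} then bounds $\mathsf I(G;O)$ from below by a positive constant times $Nd\ell$. Since $p\to0$, we have $\mathsf H(G)=(1+o(1))Nd\ell/2$. After decreasing $c$, this is~(\ref{eq:leak}).
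\end{IEEEproof}

\section{}
\label{app:cons}
By~(\ref{eq:trace}) and Lemma~\ref{lem:paths}(b), $\fro{\Gamma_r}^2=N+o(N)$. Together with~(\ref{eq:key}), this gives, for typical graphs,
\beq
\E_G\fro{E-\Gamma_rZ}^2\leq(\lambda-1+o(1))N.
\label{eq:stability}
\eeq
In particular, $\lambda\geq1$ throughout the regime~(\ref{eq:regime}).

From now on let $d=N^{o(1)}$. Fix a radius $\varrho$, and call an agent {\em tree-like} if its ball of radius $\varrho$ induces a tree. Any other agent is within distance $\varrho$ of a cycle of length at most $2\varrho+1$. The expected number of such cycles is $O(d^{2\varrho+1})$. Hence a typical graph has only $N^{o(1)}$ agents that are not tree-like.

Let $[Q_k]_{ij}$ count the paths of length $k$ from $i$ to $j$ in $G$. When all degrees are at most $2d$,
\beq
\Gamma_k=d^{-k/2}Q_k+O(N^{-1+o(1)})\quad\textnormal{entrywise}.
\label{eq:entry}
\eeq
To see this, expand the product of the $k$ factors $g_{v_{s-1}v_s}-p$. If $l\geq1$ prescribed factors contribute $-p$ and the others must be links, there are at most $N^{l-1}(2d)^{k-l}$ sequences from $i$ to $j$. Their total weight is at most $(2d)^k/N$.

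\begin{IEEEproof}[Proof of Corollary~\ref{cor:list}]
Take $\varrho=m$ and let $k$ attain the maximum in~(\ref{eq:corr}). In the row of a tree-like agent, $Q_k$ is the indicator of distance $k$. Every row of $Q_k$ sums to at most $(2d)^k$. So~(\ref{eq:entry}) shows that, on the typical set $\mathcal T$, the matrix $\Gamma_k$ is within Frobenius distance $N^{o(1)}$ of $d^{-k/2}$ times that indicator. Discarding atypical graphs as in Step 5 above,
\[
\E\Big[\mathbb I\{G\in\mathcal T\}\sum_{\dist(i,j)=k}|[F]_{ij}|\Big]\geq\frac c2Nd^{k/2}.
\]
With $c_1=c/2^{m+2}$, the pairs outside the list contribute at most half of the right side. Let $X$ count the listed pairs at distance $k$, and recall that $\fro F^2\leq b^{4b}N$. Cauchy--Schwarz gives $b^{2b}\sqrt{N\,\E X}\geq cNd^{k/2}/4$, which is the lower bound. The size of the list is at most $\fro F^2d^k/c_1^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cons}]
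Take $\varrho=2r+1$. Constants $C$ now depend only on $\xi$ and $r$. We may discard events of vanishing probability, because $\mathcal E\leq1$. For a graph $G'$ on all $N$ agents, let $\mathcal S(G')$ be the set of ordered pairs of distinct agents of $\Omega$ with a common neighbor in $G'$. Call $i$ and $j$ {\em partners} if $(i,j)\in\mathcal S(G)$.

{\em Step 1: estimating the partners.} Let $V_0=[\Gamma_rZ]_{\Omega\bullet}$. With high probability, $\|V_0\|\leq C_0\dfz(3r+3)^{r+1}$, by Lemma~\ref{lem:paths}(a). Let $\Pi=I-J/K$ be the centering projection on $\mathbb R^K$. The TC computes
\[
\sqrt{d^r/n}\;\Pi Y_{\Omega\bullet}=\Pi E_{\Omega\bullet},
\]
and clips the singular values of this matrix at $C_0$ to obtain $V$. Clipping is the Frobenius projection onto a convex set containing $\Pi V_0$. Also $\fro{V_0-\Pi V_0}\leq C_0$, since $I-\Pi$ has rank one. Hence
\beq
\fro{VV^T-V_0V_0^T}\leq2C_0\big(\fro{E-\Gamma_rZ}+C_0\big).
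\label{eq:VV}
\eeq
The TC sets $\hat{\mathcal S}=\{(i,j):i\neq j,\ [VV^T]_{ij}>1/(2d)\}$.

The entry $[V_0V_0^T]_{ij}$ is an average of $n$ independent products of Gaussian variables of bounded variance, with mean $[\Gamma_r^2]_{ij}$. By Bernstein's inequality, all entries are within $O(\sqrt{\ln N/n})=o(1/d)$ of their means with high probability. By~(\ref{eq:entry}), $[\Gamma_r^2]_{ij}=d^{-r}[Q_r^2]_{ij}+o(1/d)$.

If $\dist(i,j)>2r$, then $[Q_r^2]_{ij}=0$. If $i$ is tree-like, then $[Q_r^2]_{ij}$ counts the agents at distance $r$ from both $i$ and $j$. This number is $(1+o(1))d^{r-k}$ when $\dist(i,j)=2k\leq2r$, and zero otherwise. So, apart from $N^{o(1)}$ pairs, and uniformly over $i\neq j$,
\[
d\,[V_0V_0^T]_{ij}=\mathbb I\{(i,j)\in\mathcal S(G)\}+o(1).
\]
Misclassifying such a pair requires an entry of modulus at least $1/(3d)$ in $VV^T-V_0V_0^T$. By~(\ref{eq:VV}),
\beq
|\hat{\mathcal S}\triangle\mathcal S(G)|\leq Cd^2\fro{E-\Gamma_rZ}^2+N^{o(1)}.
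\label{eq:Shat}
\eeq

{\em Step 2: the estimator.} Let $\eta=(\ln N/d)^{1/3}$. Call a graph {\em admissible} if its degrees are at most $2d$, any two agents have at most two common neighbors, and every agent has between $(1-\eta)Kp$ and $(1+\eta)Kp$ neighbors in $\Omega$. The true graph is admissible with high probability, by Chernoff bounds and because $N^5p^6\to0$. The estimate $\hat G$ is an admissible graph minimizing $|\mathcal S(\hat G)\triangle\hat{\mathcal S}|$. Then
\beq
s\dfz|\mathcal S(\hat G)\setminus\mathcal S(G)|\leq2|\hat{\mathcal S}\triangle\mathcal S(G)|.
\label{eq:s}
\eeq

{\em Step 3: matching the neighborhoods.} For $v\in\Omega$, let $\mathcal C_v$ be the set of its $\hat G$-neighbors in $\Omega$, and let $m_v=|\mathcal C_v|$. Let $s_v$ count the ordered pairs of distinct elements of $\mathcal C_v$ that are not partners. Admissibility gives $\sum_vs_v\leq2s$. Call $v$ {\em sound} if $s_v\leq m_v^2/100$ and all elements of $\mathcal C_v$ are tree-like in $G$.

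Let $v$ be sound. Some $i\in\mathcal C_v$ has $m'\geq0.98\,m_v$ partners in $\mathcal C_v$. They lie at depth two in the tree around $i$. Group them by their parent. Agents in different groups are not partners, since a common neighbor would close a cycle in the ball of radius $3$ around $i$. If the largest group has size $m''$, then $m'(m'-m'')\leq s_v$, so $m''\geq0.96\,m_v$. Let $\phi(v)$ be the parent of that group.

The map $\phi$ is injective on the sound agents. Indeed, if $\phi(v)=\phi(v')$, then $\mathcal C_v$ and $\mathcal C_{v'}$ each contain more than $90\%$ of the $G$-neighbors of $\phi(v)$ in $\Omega$. They then share more than two elements, which forces $v=v'$.

Suppose that $u\in\mathcal C_v$ is not adjacent to $\phi(v)$ in $G$. Then $u$ has at most one partner among the $G$-neighbors of $\phi(v)$, because in the tree around $u$ only an agent at depth one can be adjacent to two agents at depth two. So $u$ contributes at least $m_v/2$ to $s_v$, and there are at most $2s_v/m_v$ such agents.

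Call a pair $(u,v)$ with $u\in\mathcal C_v$ {\em bad} if $v$ is not sound or $u$ is not adjacent to $\phi(v)$ in $G$. If $s_v>m_v^2/100$, then $m_v<100s_v/m_v$. Only $N^{o(1)}$ of the sets $\mathcal C_v$ contain an agent that is not tree-like. The number of bad pairs is therefore at most
\beq
\sum_{v\in\Omega}\frac{100\,s_v}{m_v}+N^{o(1)}\leq\frac{Cs}d+N^{o(1)}.
\label{eq:bad}
\eeq

{\em Step 4: using symmetry.} Let $\{u,v\}\subset\Omega$ be a link of $\hat G$ such that neither $(u,v)$ nor $(v,u)$ is bad. Then $\{u,\phi(v)\}$ and $\{v,\phi(u)\}$ are links of $G$. If they coincide, then $\phi(u)=u$, and $\{u,v\}$ is a true link. Otherwise they are two distinct links of $G$, and we call $\{u,v\}$ {\em twisted}.

With high probability, every injective partial map $\phi$ has fewer than $6N$ twisted pairs. By injectivity, each link of $G$ serves at most two twisted pairs. From $6N$ twisted pairs we could thus select $2N$ that use $4N$ distinct links. A union bound over the maps and the selections gives probability at most
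\[
(N+1)^N\binom{N^2}{2N}p^{4N}\leq\Big(\frac{(N+1)e^2d^4}{4N^2}\Big)^N\to0.
\]

Hence $\hat G$ has at most $Cs/d+7N$ false links in $\Omega$. Since both graphs are admissible, their numbers of links in $\Omega$ differ by at most $\eta K^2p$. The number of missed links exceeds the number of false links by at most this amount. Using~(\ref{eq:Shat}) and~(\ref{eq:s}), with high probability
\[
\mathcal E\leq\frac CN\fro{E-\Gamma_rZ}^2+o(1).
\]
Now~(\ref{eq:cons}) follows from~(\ref{eq:stability}).

{\em The converse.} Using their shared randomness, the agents keep each link independently with probability $\kappa=\lambda^{-1/r}$, and average over balls of radius $r$ in the kept graph. That graph is Erd\H{o}s--R\'enyi with mean degree $\kappa d$, so the loss is at most $\lambda$. Condition on the kept graph and on $O$. Each of the remaining $(1-o(1))K^2/2$ pairs in $\Omega$ is a link of $G$, independently, with probability $(1-\kappa)p/(1-\kappa p)<1/2$. Any estimator errs on each of them, independently, with at least this probability. By Chernoff's bound, $\mathcal E\geq1-\kappa-o(1)$ with high probability.
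\end{IEEEproof}

\section{}
\label{app:any}
\begin{IEEEproof}[Proof of Theorem~\ref{th:any}]
The point $(W,\alpha,\beta)=(I,1,0)$ is feasible. Under the constraint $WW^T\preceq\alpha I+\beta J$, a bound on the trace $N(\alpha+\beta)$ confines $(W,\alpha,\beta)$ to a compact set. So the minimum is attained. Using~(\ref{eq:mask}) with a minimizer, relabeled along with the graph, gives an anonymous strategy with error $\alpha+\beta$.

Conversely, consider an anonymous strategy with finite error, under the drift $\mathcal N(0,I/\gamma)$. The matrix $R$ is the same for all relabelings. For a permutation matrix $P$, let $W_P$ be the matrix of Lemma~\ref{lem:W} for the graph $PGP^T$. Let $\bar W$ be the average of $P^TW_PP$ over all $P$. Then $\bar W$ is local for $G$, and convexity gives
\[
\bar W\bar W^T\preceq\frac1{N!}\sum_PP^TRP=\alpha I+\beta J,\qquad\|\bar W\one-\one\|^2\leq\gamma N\,\MSE(G),
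\]
where $\alpha+\beta=\tr R/N\leq\MSE(G)$. Let $\gamma\to0$ and pass to a convergent subsequence. The limit is feasible for~(\ref{eq:sdp}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:exp}]
For the lower bound we may assume $\kappa\dfz1-(D+1)^r\Phi>0$. Let $(\mathcal S_1,\mathcal S_2)$ be a cut that attains $\Phi$. Let $\mathcal I_j$ consist of the agents of $\mathcal S_j$ at distance more than $r$ from the other side. Then $|\mathcal I_j|\geq\kappa|\mathcal S_j|$. Let $v_j$ be the uniform probability vector on $\mathcal I_j$. For a feasible $W$, the vector $W^Tv_j$ is supported on $\mathcal S_j$ and its entries sum to one. Since $v_1-v_2$ is orthogonal to $\one$,
\[
\alpha\|v_1-v_2\|^2\geq\|W^T(v_1-v_2)\|^2\geq\frac1{|\mathcal S_1|}+\frac1{|\mathcal S_2|}\geq\kappa\|v_1-v_2\|^2.
\]
So $\alpha\geq\kappa$. Also $\alpha+N\beta\geq\|W^T\one\|^2/N\geq1$, because the entries of $W^T\one$ sum to $N$. Therefore $\alpha+\beta\geq(1-1/N)\kappa+1/N\geq\kappa$.

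For the upper bound, let $\mathcal L$ be the graph Laplacian and take $W=(I-\mathcal L/(2D))^r$. By Cheeger's inequality~\cite{HLW}, the eigenvalues of $\mathcal L$ on the complement of $\one$ lie in $[\Phi^2/(2D),2D]$. (Adding loops makes the graph $D$-regular without changing $\mathcal L$ or $\Phi$.) Hence $WW^T\preceq(1-\Phi^2/(4D^2))^{2r}I+J/N$.
\end{IEEEproof}

\end{document}
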